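\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,mathtools}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\Rc}{\mathcal{R}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\DPS}{\mathrm{DPS}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\Bias}{\mathsf{B}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\title{Debiasing Diffusion Posterior Sampling:\\ The Exact Reach of Measurement-Independent Potentials}
\author{Claude}
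\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Diffusion Posterior Sampling (DPS) does not sample the posterior, even from an exact prior score. Porteous et al.\ propose to reduce its bias by adding the gradient of a potential to the drift, and they read the STSL sampler as the case of a potential that ignores the measurement. We determine how far such potentials can go, for compactly supported priors in dimension at least two. First, for linear-Gaussian measurements, they always increase the mean square of the Feynman--Kac reaction term that they are meant to flatten. They can remove the bias nonetheless: STSL is exact for inpainting under the uniform prior on $\{-1,1\}^d$.

Second, we characterize the least achievable bias. It is zero if and only if the Lipschitz constant of the denoiser fails to be square-integrable in time along every measured direction. For one measurement it equals a Le Cam deficiency, which is $\exp(-(2\delta_*^2+o(1))I)$. Here $I$ is the integrated squared gain of the guidance, and $\delta_*$ is the distance from the real axis to the complex zeros of the measurement density. Under the uniform prior on $[-1,1]^d$, every such potential leaves a denoising bias of $1-e^{-\Omega(d)}$ in total variation. Under any finitely supported prior, a single potential debiases DPS to any accuracy on a whole compact class of rewards.
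\end{abstract}

\section{Introduction}

A pretrained diffusion model represents a prior $\rho_*$ through the scores of its noised marginals. In inverse problems and reward steering, one wants instead a sample from a posterior $\mu_R\propto e^R\rho_*$. DPS \cite{chung} adds to the reverse diffusion the gradient of $R(\hat x_t)$, where $\hat x_t$ is the Tweedie mean. It needs no retraining, but its output is biased.

Porteous, Parulekar, Motsch, Shakkottai and Delgadino \cite{source} write this bias as a Feynman--Kac weight generated by a reaction term $c_\DPS$. In their Section~4 they add a drift $-\nabla U$, which changes the reaction to $c_\DPS+c_U$, and suggest choosing $U$ to flatten the sum. They give two instances. One is a potential $U^*$ that cancels the reaction and must be recomputed for every reward. The other is a multiple of the trace of the Tweedie covariance, their model of STSL \cite{stsl}, which is the same for every measurement. We call a potential of the second kind \emph{shared}. It can be prepared once, so the sampler remains plug-and-play.

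This leaves two questions. Can a shared potential remove the bias of DPS? When it cannot, how much bias must remain? Under a shared potential, the measurement affects the trajectory only through the guidance drift, which is masked by Brownian noise. The trajectory therefore carries no more information than one Gaussian observation of the measurement. We show that, for a scalar measurement, this is the only constraint.

\textbf{Contributions.} Our results concern the continuous-time sampler with exact scores.

\textbf{(i) Shared potentials cannot flatten the reaction.} In Section~\ref{sec:reaction} we show that $c_U$ is orthogonal to $c_\DPS$ for every shared $U$. We also give a prior for which STSL is exactly unbiased and DPS is not. The size of the reaction thus does not explain what a shared potential can achieve.

\textbf{(ii) The least bias of a shared potential.} In Section~\ref{sec:least} we give a necessary and sufficient condition for the bias to be removable, and an exact formula for the least bias with one measurement (Theorem~\ref{thm:main}). We bound it below explicitly and find its exponential rate (Theorem~\ref{thm:rate}). This gives the unavoidable cost of early guidance stopping (Corollary~\ref{cor}) and a prior for which the bias tends to one with the dimension (Theorem~\ref{thm:cube}).

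\textbf{(iii) One potential for all rewards.} In Section~\ref{sec:all} we show that, for priors supported on a finite set or in a sphere, a single potential can replace all the reward-specific potentials $U^*$ of a compact class, to any accuracy. On a solid cube this fails completely (Theorem~\ref{thm:all}).

\section{Background and Related Work}\label{sec:background}

\textbf{Score Based Generative Models.} Throughout, $d\ge2$ and $\rho_*$ is a compactly supported probability measure on $\R^d$. The convex hull of its support is $\Cc$. The noising process is $dX_t=-X_t\,dt+\sqrt2\,dB_t$ with $X_0\sim\rho_*$. Its marginals are $\rho_t$, and $\hat x_t(x)=\E[X_0\mid X_t=x]$. We mostly use the coordinates of stochastic localization \cite{eldan,montanari},
\[
s=\frac1{e^{2t}-1},\qquad \theta=\frac{x}{e^t-e^{-t}},
\]
in which denoising runs from $s=0$ to $s=\infty$. The law of $X_0$ given $X_t=x$ is
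\[
\pi_{s,\theta}(dx_0)\propto e^{\theta\cdot x_0-s\|x_0\|^2/2}\rho_*(dx_0).
\]
Its mean is $m_s(\theta)=\hat x_t(x)\in\Cc$ and its covariance is $\Sigma_s(\theta)=\nabla m_s(\theta)$. Both are bounded and Lipschitz in $(s,\theta)$, since their derivatives are cumulants of bounded variables.

\textbf{DPS with an Extra Potential.} Given a reward $R\in C^1(\R^d)$, add $2\eta\nabla_x(R\circ\hat x_t)-\nabla_xU$ to the drift of the reverse SDE. With an infinite horizon, so that there is no initialization error, the sampler reads
\begin{equation}\label{eq:sampler}
d\theta_s=\Big[m_s(\theta_s)+\eta_s\Sigma_s(\theta_s)\nabla R(m_s(\theta_s))-\tfrac12\nabla_\theta U(s,\theta_s)\Big]ds+dW_s,\qquad\theta_0=0.
\end{equation}
The \emph{schedule} $\eta\ge0$ is bounded and piecewise continuous. Plain DPS is $\eta\equiv1$, $U=0$. Early guidance stopping at time $t_*$ is $\eta=\mathbf 1\{t\ge t_*\}$; the potential may keep acting afterwards.

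A \emph{potential} is a Borel function $U$, continuously differentiable in $\theta$, whose gradient grows at most linearly in $\theta$, locally uniformly in $s$. Equation \eqref{eq:sampler} then has a unique weak solution \cite[Section~5.3]{ks}. Its output is $\widehat X=\lim_{s\to\infty}\theta_s/s$, set to $0$ if the limit does not exist, and $\nu^U_R$ is the law of $\widehat X$. We use two standard facts.
\begin{itemize}
\item[(F1)] If $R=U=0$, the solution has the law of $(sX_0+B_s)_{s\ge0}$, with $B$ a Brownian motion independent of $X_0$. The law of $X_0$ given the path up to time $s$ is $\pi_{s,\theta_s}$, and $d\,m_s(\theta_s)=\Sigma_s(\theta_s)\,dW_s$ \cite{montanari}.
\item[(F2)] If two such equations have the same initial law and their drifts differ by a bounded field $u$, their path laws satisfy $2\,\TV(P,P')^2\le\KL(P\|P')=\frac12\E_P\int\|u\|^2ds$ (Girsanov and Pinsker).
\end{itemize}

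\textbf{Posterior Sampling.} A linear-Gaussian measurement is $y=\Ac X_0+\Nc(0,\alpha^{-1}\Id)\in\R^L$, with reward $R_y(x)=-\frac\alpha2\|\Ac x-y\|^2$. We write $p$ for the density of $y$, and $\mu_y,\nu_y^U$ for $\mu_{R_y},\nu^U_{R_y}$. A shared potential may depend arbitrarily on $\rho_*,\Ac,\alpha$ and $\eta$, but not on $y$.

The bias of particular guidance rules is analyzed in \cite{source,burns,boffi}. Existing remedies include drift controls fitted to each reward \cite{driftlite} and Langevin correctors that use the measurement \cite{williams}. The lower bounds of \cite{gupta,moitra} apply to all efficient algorithms and rest on complexity assumptions. Ours concern the class \eqref{eq:sampler}. They are unconditional, and they allow full knowledge of the prior and unlimited computation. We know of no earlier result on the best shared potential.

\textbf{Comparison of Experiments.} Le Cam's deficiency measures how well one family of laws can be simulated from another \cite{torgersen}. The closest work is by Lou, Bresler and Pananjady \cite{lou}. They simulate several smooth families from one Gaussian observation by inverting the Gaussian convolution, losing a factor polylogarithmic in the accuracy. Our upper bound on the deficiency also uses inversion. What we add is the exact exponent for posterior families and the matching lower bound. The fact that a non-Gaussian input produces a complex zero was recently used for the MMSE function in \cite{zhang}.

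\section{Shared Potentials and the Reaction Term}\label{sec:reaction}

Fix $t>0$, take $\eta\equiv1$, and use the original coordinates. The DPS surrogate of \cite{source} is $\mu_t^\DPS=e^{R_y(\hat x_t)}\rho_t/Z_t$. With $J=\nabla\hat x_t$, its reaction term and the change caused by $U$ are \cite[Sections 3--4]{source}
\[
c_\DPS=\alpha\|\Ac J\|_F^2-\alpha^2\|J\Ac^\top(\Ac\hat x_t-y)\|^2-\tfrac{d}{dt}\log Z_t,\qquad
c_U=\Delta U+\nabla U\cdot\nabla\log\mu_t^\DPS .
\]
We average over the surrogate's own model of the measurement: $x\sim\rho_t$ and $y=\Ac\hat x_t(x)+\alpha^{-1/2}\xi$, with $\xi$ standard Gaussian. The law of $x$ given $y$ is then $\mu_t^\DPS$.

\begin{proposition}\label{prop:pyth}
Let $U$ be shared and $C^2$ in $x$, with derivatives of polynomial growth. Then
\[
\E(c_\DPS+c_U)^2=\E c_\DPS^2+\E c_U^2,
\]
and $\E c_U^2>0$ unless $U(t,\cdot)$ is constant.
\end{proposition}

\begin{proof}
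Let $\tilde c=\alpha(\|J\Ac^\top\|_F^2-\|J\Ac^\top\xi\|^2)$. The surrogate has unit mass at all times, so $\E[c_\DPS\mid y]=0$ and $c_\DPS=\tilde c-\E[\tilde c\mid y]$. Given $x$, the variable $\tilde c$ is centered and even in $\xi$, while
$c_U=\Delta U+\nabla U\cdot(\nabla\log\rho_t+\sqrt\alpha J\Ac^\top\xi)$
is affine in $\xi$. Hence $\E[\tilde c\,c_U]=0$. Integration by parts gives $\E[c_U\mid y]=0$, and so $\E[c_\DPS c_U]=0$. It also gives $\E[Uc_U]=-\E\|\nabla U\|^2$, which proves the last claim.
\end{proof}

By this criterion, plain DPS is better than STSL and every other shared potential. The output laws can rank them the other way.

\begin{proposition}\label{prop:stsl}
Let $\rho_*$ be uniform on $\{-1,1\}^d$, let $\Ac$ select a subset of the coordinates, and let $\eta\equiv1$. The STSL potential $U=\alpha\tr\Sigma$ gives $\nu_y^U=\mu_y$ for every $y$.
\end{proposition}

\begin{proof}
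The coordinates evolve independently. In each, $m=\tanh\theta$ and $\Sigma=1-m^2$, and It\^o's formula gives
\[
dm=(1-m^2)^2\beta(m)\,ds+(1-m^2)\,dW .
\]
Here $\beta=\alpha y_i$ for an observed coordinate and $\beta=\alpha m$ for an unobserved one. Let $h(m)=\int_0^m\exp(-2\int_0^u\beta)\,du$. Then $h(m_s)$ is a bounded martingale started at $0$. It converges and has finite quadratic variation, which forces $m_\infty\in\{-1,1\}$. By \eqref{eq:sampler}, $\theta_s/s\to m_\infty$. The odds of $+1$ are $-h(-1)/h(1)$, which equal $e^{2\alpha y_i}$ and $1$ in the two cases. These are the posterior odds.
\end{proof}

This is the exit calculation behind Wald's sequential test \cite{wald}. For plain DPS, $\beta=\alpha(y_i-m)$ and the odds are $\int_0^1e^{\alpha m^2+2\alpha y_im}dm\big/\int_0^1e^{\alpha m^2-2\alpha y_im}dm$, which exceed $e^{2\alpha y_i}$ when $y_i>0$. So STSL enlarges the reaction and removes the bias. We therefore optimize the bias itself.

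\medskip
\noindent\fbox{\parbox{\dimexpr\linewidth-2\fboxsep-2\fboxrule\relax}{\emph{Problem: determine}
$\displaystyle\ \Bias_*\coloneqq\inf_{U\text{ shared}}\Bias(U)$, \emph{where}
$\displaystyle\ \Bias(U)\coloneqq\int\TV(\nu^U_y,\mu_y)\,p(y)\,dy$.}}

\section{The Least Bias of a Shared Potential}\label{sec:least}

In this section $\mathrm{Cov}(\Ac X_0)$ is invertible. The \emph{information budget} in a direction $v\in\R^L$ is
\begin{equation}\label{eq:budget}
I(v)\coloneqq\alpha^2\int_0^\infty\eta_s^2\,\sup_\theta\|\Sigma_s(\theta)\Ac^\top v\|^2\,ds
=2\alpha^2\int_0^\infty\eta_{s(t)}^2\,\mathrm{Lip}(v\cdot\Ac\hat x_t)^2\,dt .
\end{equation}
For $L=1$ we write $I=I(1)$. For a number $I>0$, let $G_I^y=\Nc(y,I^{-1}\Id)$. For a Markov kernel $K$ from $\R^L$ to $\R^d$, let $G_I^yK=\int K(\xi,\cdot)\,G_I^y(d\xi)$. The averaged Le Cam deficiency
\[
D(I)\coloneqq\inf_K\int\TV(G_I^yK,\mu_y)\,p(y)\,dy
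\]
is the least bias of an arbitrary sampler that sees $y$ only through additional Gaussian noise of variance $1/I$.

\begin{theorem}[Least bias]\label{thm:main}
For every schedule $\eta$:
\begin{enumerate}
\item[\textnormal{(i)}] $\Bias_*=0$ if and only if $I(v)=\infty$ for all $v\ne0$.
\item[\textnormal{(ii)}] If $L=1$ and $0<I<\infty$, then $\Bias_*=D(I)$.
\end{enumerate}
The upper bounds are approached by potentials in $C_c^\infty((0,\infty)\times\R^d)$.
\end{theorem}

For $L=1$, the density $p$ is a Gaussian convolution and extends to an entire function. Its zeros determine the rate of $D$.

\begin{theorem}[Sharp rate]\label{thm:rate}
Let $L=1$. Then $\delta_*\coloneqq\inf\{|\im\zeta|:p(\zeta)=0\}$ lies in $(0,\infty)$. For every zero $y_0+ib$ of $p$ and every $I>0$,
\begin{equation}\label{eq:lower}
D(I)\ \ge\ \Big(\frac{\pi b\,p(y_0)}2\Big)^2e^{-(2I+\alpha)b^2}.
\end{equation}
Moreover, $D(I)=\exp\big(-(2\delta_*^2+o(1))\,I\big)$ as $I\to\infty$, with $\rho_*,\Ac,\alpha$ fixed.
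\end{theorem}

\begin{corollary}\label{cor}
\begin{enumerate}
\item[\textnormal{(i)}] If $\rho_*$ is log-concave, then $\Bias_*>0$ for every schedule.
\item[\textnormal{(ii)}] If the support of $\rho_*$ is finite or lies in a sphere, then $\Bias_*=0$ for $\eta\equiv1$.
\item[\textnormal{(iii)}] For the priors in \textnormal{(ii)} and $L=1$, early guidance stopping gives $\Bias_*=e^{-\Theta(1/t_*)}$ as $t_*\to0$. For the uniform prior on $\{-1,1\}^d$ with one observed coordinate, and any fixed $\alpha$,
\[
\Bias_*=\exp\Big(-\frac{\pi^2+o(1)}{4t_*}\Big).
\]
\end{enumerate}
\end{corollary}

The bound \eqref{eq:lower} can be numerically very small, but it accumulates over independent measurements. The next result contrasts with Proposition~\ref{prop:stsl}, where the prior sits on the vertices of the same cube.

\begin{theorem}[The solid cube]\label{thm:cube}
Let $\rho_*$ be uniform on $[-1,1]^d$, $\Ac=\Id$ and $\eta\equiv1$. There is $c>0$, depending only on $\alpha$, such that $\Bias_*\ge1-3e^{-cd}$.
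\end{theorem}

See Appendix~\ref{app:main} for the proof of Theorem~\ref{thm:main}, Appendix~\ref{app:rate} for Theorems~\ref{thm:rate} and~\ref{thm:cube}, and Appendix~\ref{app:all} for Corollary~\ref{cor}.

\paragraph{Discussion of Theorems \ref{thm:main} and \ref{thm:rate}.}
The drift in \eqref{eq:sampler} is affine in $y$. With a finite budget, the output law is therefore an entire function of $y$. The posterior is not, because Bayes' rule divides by $p(y)$. A zero of $p$ is a pole that no shared potential can reproduce.

For the converse we construct a potential that holds the trajectory where the denoiser is steepest, and records the accumulated guidance in the position of the trajectory. It then acts on the record as a nearly optimal kernel $K$ would. Between two modes the denoiser has slope of order $1/t$, which makes the budget infinite. Thus the steep denoisers of multimodal priors allow debiasing, while the regular denoisers of log-concave priors prevent it.

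\section{One Potential for All Rewards}\label{sec:all}

We now drop the measurement model and let $U$ depend only on the prior and on a class of rewards. Write $\|R\|_*=\sup_{\Cc}\|\nabla R\|$. A class $\Rc\subset C^1(\R^d)$ is \emph{compact} if it is compact for this seminorm.

\begin{theorem}\label{thm:all}
Let $\eta\equiv1$.
\begin{enumerate}
\item[\textnormal{(i)}] Suppose the support of $\rho_*$ is finite or lies in a sphere. For every compact class $\Rc$ and $\varepsilon>0$ there is $U\in C_c^\infty((0,\infty)\times\R^d)$ with $\sup_{R\in\Rc}\TV(\nu_R^U,\mu_R)\le\varepsilon$.
\item[\textnormal{(ii)}] Suppose $\rho_*$ is uniform on $[-1,1]^d$ and $d\ge3$. For every $\varepsilon>0$ there is a finite class $\Rc$ of smooth rewards such that $\max_{R\in\Rc}\TV(\nu_R^U,\mu_R)\ge1-\varepsilon$ for every potential $U$.
\end{enumerate}
\end{theorem}

See Appendix~\ref{app:all} for the proof.

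\begin{remark}[Scope]
Apart from Proposition~\ref{prop:stsl}, our potentials are existence results. They have large gradients, and we do not claim that they can be computed efficiently. The lower bounds of Section~\ref{sec:least} use only that the drift is affine in $y$ with the stated gain. For $L=1$ they therefore persist if the precision $\alpha$ in the guidance is replaced by $(\alpha^{-1}+\Ac\Sigma\Ac^\top)^{-1}$, as in \cite{boys}. They do not cover the residual-normalized step of \cite{chung}, which is not affine in $y$.
\end{remark}

\appendix

\section{A Gaussian Representation of the Output}

The first lemma pads a martingale until its bracket is deterministic. This device is classical; a version of it underlies adaptive composition in Gaussian differential privacy \cite{smith}.

\begin{lemma}\label{lem:gauss}
For $y\in\R^L$, let $P_y$ be the law of
\[
d\theta_s=[b(s,\theta_s)+\Gamma(s,\theta_s)y]\,ds+dW_s,\qquad\theta_0=0,
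\]
where $b$ has locally uniform linear growth, $\Gamma$ is bounded, and $\int_0^\infty\sup_\theta\|\Gamma(s,\theta)\|_{\mathrm{op}}^2\,ds\le I$ with $0<I<\infty$. There is a Markov kernel $K$ such that $\widehat X$ has law $G_I^yK$ under $P_y$, for all $y$.
\end{lemma}

\begin{proof}
Under $P_0$, the martingale $M_s=\int_0^s\Gamma^\top dW$ has bracket $\tau_s\preceq I\,\Id$. By Girsanov's theorem, $\exp(y\cdot M_s-\frac12y^\top\tau_sy)$ is the density of $P_y$ up to time $s$. It is bounded in $L^2$, so the formula also holds at $s=\infty$.

Given the path, draw $N\sim\Nc(0,I\,\Id-\tau_\infty)$ and set $\xi=(M_\infty+N)/I$. Then
\[
\E_0\big[e^{Iy\cdot\xi-I\|y\|^2/2}\,\big|\,\text{path}\big]=\frac{dP_y}{dP_0}.
\]
Taking expectations shows that $\xi\sim G_I^0$. Let $K(\xi,\cdot)$ be the conditional law of $\widehat X$ given $\xi$. For any Borel set $E$,
\[
P_y(\widehat X\in E)=\E_0\big[K(\xi,E)\,e^{Iy\cdot\xi-I\|y\|^2/2}\big]=(G_I^yK)(E).\qedhere
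\]
\end{proof}

We pair it with two facts from complex analysis.
\begin{itemize}
\item[(F3)] Let $L=1$ and let $g$ be bounded and complex-valued. The Gaussian density extends $y\mapsto(G_I^yK)(g)$ to an entire function with $|(G_I^\zeta K)(g)|\le\|g\|_\infty e^{I(\im\zeta)^2/2}$.
\item[(F4)] If $f$ is real, bounded and not a.e.\ constant under a finite measure $\lambda$, then $\zeta\mapsto\int e^{\zeta f}d\lambda$ has a zero. Indeed, it is entire of exponential type. If it had no zero, Hadamard's theorem would make its logarithm affine, and $f$ would have variance zero.
\end{itemize}

\section{Reading the Guidance with a Shared Potential}

A \emph{probe} $(J,z,e)$ consists of a compact interval $J\subset(0,\infty)$, a point $z\in\R^d$ and a unit vector $e$. Its \emph{reading} under the reward $R$ is a random variable with law
\[
\Nc\Big(\int_J\eta_s\,e\cdot\Sigma_s(z)\nabla R(m_s(z))\,ds,\ |J|\Big).
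\]
A \emph{design} is a list of $k<\infty$ probes with non-overlapping intervals. Let $\mathsf P_R$ be the law on $\R^k$ of independent readings. A \emph{decoder} is a finite Borel partition $(E_i)$ of $\R^k$, together with probability measures $\lambda_i$ having bounded densities with respect to $\rho_*$.

\begin{proposition}\label{prop:probe}
For every compact class $\Rc$, design, decoder and $\varepsilon>0$, there is $U\in C_c^\infty((0,\infty)\times\R^d)$ with
\[
\sup_{R\in\Rc}\TV\Big(\nu_R^U,\ \sum_i\mathsf P_R(E_i)\lambda_i\Big)\le\varepsilon .
\]
\end{proposition}

The proof has three steps. A short, strong potential can imitate any Markov kernel. Repeated kernels let the position of the trajectory serve as a memory for the readings. Finally, the reverse diffusion turns the decoded state into a sample.

In Steps 1 and 2, $\Rc$ is finite. Let $Q^R_{s,s'}$ be the transition kernel of \eqref{eq:sampler} with $U=0$. Its drift $b_R$ is bounded, and uniformly continuous in $\theta$, uniformly in $s$.

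Call a family of laws $(\kappa_R)_{R\in\Rc}$ \emph{available at time $s$} if the following holds. For all $s'>s$ and $\varepsilon>0$, there is $U\in C_c^\infty((0,s')\times\R^d)$ such that, for every $R$, the law of $\theta_{s'}$ is within $\varepsilon$ of $\kappa_RQ^R_{s,s'}$ in total variation. The point mass at the origin is available at time $0$. Availability is preserved under limits in total variation.

\subsection{Step 1: Imitating a Markov kernel}

That flows can approximate arbitrary maps when $d\ge2$ is known \cite{brenier,lls}. We need a version for gradient flows, with noise, and for several laws at once.

\begin{lemma}\label{lem:kick}
If $(\kappa_R)$ is available at time $s_0$, then $(\kappa_RQ^R_{s_0,s}K)$ is available at time $s$, for every $s>s_0$ and every Markov kernel $K$ on $\R^d$.
\end{lemma}

\begin{proof}
The laws $\gamma_R=\kappa_RQ^R_{s_0,s}$ are absolutely continuous, by Girsanov's theorem. A potential supported in $(0,s)$ produces them to any accuracy. By the Markov property, it suffices to start from $\gamma_R$ at time $s$ and use a potential supported after $s$.

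\emph{A discrete map.} Approximate the $\gamma_R$ in total variation by mixtures of the uniform laws on the cubes of one finite grid. For each cube, approximate the image of its uniform law under $K$ weakly by a finitely supported measure. Slice the cube into slabs whose volume fractions are the weights of that measure, and assign each slab to the corresponding atom. Shrink the slabs and perturb the atoms slightly. This gives disjoint closed boxes $B_j$ and distinct points $z_j$ such that, for every $R$, the boxes carry nearly all of $\gamma_R$ and $\sum_j\gamma_R(B_j)\delta_{z_j}$ is as close as we wish to $\gamma_RK$ in bounded Lipschitz distance.

\emph{A gradient flow.} Let $c_j$ be the center of $B_j$. Since $d\ge2$, the space of tuples of distinct points is open and connected. So there are smooth paths $x_j(u)$, $u\in[\frac12,1]$, from $c_j$ to $z_j$, constant near the endpoints, that never collide. Take any $r>0$ so small that they stay $5r$ apart.

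Define $V\in C_c^\infty((0,1)\times\R^d)$ as follows, using disjoint cutoffs. For $u<\frac12$, let $V=\varrho(u)\|x-c_j\|^2/2$ near $B_j$, where $\varrho\ge0$ is a bump with large integral. For $u\ge\frac12$, let $V=-x_j'(u)\cdot(x-x_j(u))$ near the ball $B(x_j(u),r)$. The flow of $-\nabla V$ contracts $B_j$ into $B(c_j,r)$ and then translates this ball to $B(z_j,r)$. Let $\Psi$ be its time-one map.

\emph{Running it quickly.} Set $U(s+hu,\theta)=\frac2hV(u,\theta)$. Gr\"onwall's inequality gives
\[
\|\theta_{s+h}-\Psi(\theta_s)\|\le C_V\Big(h\|b_R\|_\infty+\sup_{u\le h}\|W_{s+u}-W_s\|\Big).
\]
We can therefore choose $h_n\to0$ and potentials supported in $(s,s+h_n)$, the same for all $R$, under which the law $\gamma_R^n$ of $\theta_{s+h_n}$ converges weakly to $\gamma_RK$.

It remains to show that $\gamma_R^nQ^R_{s+h_n,s'}\to\gamma_RKQ^R_{s,s'}$ in total variation. By (F2), deleting the drift before time $s+h$ changes each side by $O(\sqrt h)$. For fixed $h$, Scheff\'e's lemma gives $\gamma_R^n*\Nc(0,(h-h_n)\Id)\to\gamma_RK*\Nc(0,h\,\Id)$ in total variation. Let $n\to\infty$ and then $h\to0$.
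\end{proof}

\subsection{Step 2: Storing the readings}

Call a family $(q_R)$ of laws on a finite set $\mathcal M$ \emph{stored at time $s$} if $(\sum_aq_R(a)\kappa_a)_R$ is available at $s$ for every choice of probability measures $(\kappa_a)_{a\in\mathcal M}$. This property passes to limits, and to images under maps of $\mathcal M$.

\begin{lemma}\label{lem:memory}
The laws $q_R(i)=\mathsf P_R(E_i)$ are stored at every time after the last probe.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:kick} with a constant kernel, the law on a one-point set is stored at every $s>0$.

A family stored at $s$ is also stored at any $s'>s$. To see this, encode the symbols by points very far apart. The drift is bounded, so at time $s'$ the nearest of these points identifies the symbol with probability close to one. Then apply Lemma~\ref{lem:kick}.

Now let $(q_R)$ be stored at the left end of a probe $(J,z,e)$, and let $\psi$ be a step function on $\R$ with finitely many jumps. We claim that $q_R\otimes\mathrm{Law}(\psi(\text{reading}))$ is stored at the right end.

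Fix a unit vector $e'\perp e$, a radius $r>0$, an integer $N$, and an injection $c:\mathcal M\times\{-N,\dots,N\}\to[0,r]$. Encode a symbol $a$ and a number $w\in[-Nr,Nr]$ by the point
\[
\mathrm{Enc}(a,w)=z+(w-jr)\,e+c(a,j)\,e',\qquad j=\lfloor w/r\rfloor .
\]
To decode a point $\theta$, take the pair $(a,j)$ whose code $c(a,j)$ is nearest to $e'\cdot(\theta-z)$, and set $w=jr+e\cdot(\theta-z)$, clipped to $[-Nr,Nr]$. Let $r'\in(0,r)$ be less than half the smallest gap between codes. If $\|u\|\le r'$ and no clipping occurs, then $\mathrm{Enc}(a,w)+u$ decodes to $(a,w+e\cdot u)$.

Divide $J$ into $n$ equal steps. Start from $\mathrm{Enc}(a,0)$ with $a\sim q_R$. In each step, evolve by $Q^R$, then decode and re-encode. After the last step, do not re-encode, but draw the new position from any prescribed law indexed by
\[
\Big(a,\ \psi\big(w-\textstyle\int_Je\cdot m_s(z)\,ds\big)\Big).
\]
None of these operations depends on $R$. By $n$ applications of Lemma~\ref{lem:kick}, the resulting family is available.

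Consider the event that the path moves by at most $r'$ within every step and no clipping occurs. Since $b_R$ is bounded, its probability tends to one as $n\to\infty$ and then $N\to\infty$. On this event the symbol $a$ is preserved, the path stays within $3r$ of $z$, and the final value of $w$ is
\[
w=\int_Je\cdot b_R(s,\theta_s)\,ds+\int_Je\cdot dW_s .
\]
The Brownian term is independent of $a$. As $r\to0$, the first term converges uniformly to $\int_Je\cdot b_R(s,z)\,ds$. Hence $w-\int_Je\cdot m_s(z)\,ds$ converges in law, jointly with $a$, to an independent reading. Readings have no atoms, so the claim follows.

By induction over the probes, the law of the cell containing the vector of readings is stored, for every finite product partition of $\R^k$ into intervals. Unions of such cells approximate the $E_i$ under the finitely many laws $\mathsf P_R$.
\end{proof}

\subsection{Step 3: Producing the output}

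\begin{proof}[Proof of Proposition~\ref{prop:probe}]
Write $\lambda_i=g_i\rho_*$ with $g_i\le C$. For a large time $S$, let $\kappa_i$ be the law of $SX+B_S$ with $X\sim\lambda_i$. In this paragraph, expectations refer to the unguided process of (F1). The density of $\kappa_i$ with respect to the law of $\theta_S$ is $g_{i,S}=\E[g_i(X_0)\mid\theta_S]\le C$. Started from $\kappa_i$ at time $S$, the unguided process has output law $E\mapsto\E[g_{i,S}\mathbf 1_E(X_0)]$. This tends to $\lambda_i$ in total variation as $S\to\infty$, because $g_{i,S}\to g_i(X_0)$ in $L^1$ by martingale convergence. By (F1) and (F2), restoring the guidance after time $S$ costs a KL divergence of at most
\[
\tfrac C2\|\eta\|_\infty^2\|R\|_*^2\ \E\int_S^\infty\|\Sigma_s(\theta_s)\|_F^2\,ds
=\tfrac C2\|\eta\|_\infty^2\|R\|_*^2\ \E\|X_0-m_S(\theta_S)\|^2 .
\]
This tends to zero uniformly on $\Rc$.

Fix $S$, after the last probe, so that the sampler with $U=0$ started from $\kappa_i$ at time $S$ has output within $\varepsilon/3$ of $\lambda_i$, for all $i$ and $R\in\Rc$. It now suffices to bring the law of $\theta_{S+1}$ within $2\varepsilon/3$ of $\sum_i\mathsf P_R(E_i)\kappa_iQ^R_{S,S+1}$, using a potential supported in $(0,S+1)$.

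By (F2) and the formula for the readings, both laws are Lipschitz in $R$, from $\|\cdot\|_*$ to total variation. The constant does not depend on $U$. So accuracy $\varepsilon/3$ on a fine finite net of $\Rc$ is enough, and Lemma~\ref{lem:memory} provides it.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\subsection{Step 1: Lower bounds}

For $R=R_y$, the drift in \eqref{eq:sampler} is affine in $y$, with $\Gamma=\alpha\eta_s\Sigma_s\Ac^\top$. If $L=1$ and $0<I<\infty$, Lemma~\ref{lem:gauss} gives $\Bias_*\ge D(I)$.

For general $L$, suppose that $I(v)<I<\infty$ for some $v\ne0$, and that $\Bias(U_n)\to0$. Along a subsequence, $\TV(\nu_y^{U_n},\mu_y)\to0$ for almost every $y$. By Fubini's theorem there is $y_0$ such that this holds at $y_0+rv$ for almost every $r\in\R$. Lemma~\ref{lem:gauss}, with parameter $r$, gives $\nu^{U_n}_{y_0+rv}=G_I^rK_n$.

Let $f(x)=\alpha v\cdot\Ac x$ and $H(\zeta)=\int e^{\zeta f}d\mu_{y_0}$, so that $\mu_{y_0+rv}=e^{rf}\mu_{y_0}/H(r)$. By (F4), $H$ has a zero $\zeta_0$. Take $g=\overline{e^{\zeta_0f}}\,\mathbf 1_\Cc$. By (F3) and Montel's theorem, a subsequence of $\zeta\mapsto(G_I^\zeta K_n)(g)$ converges to an entire function $F$. The identity
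\[
F(\zeta)H(\zeta)=\int g\,e^{\zeta f}\,d\mu_{y_0}
\]
holds for almost every real $\zeta$, and hence on $\mathbb C$. At $\zeta_0$ the left side is zero and the right side is positive. This contradiction proves $\Bias_*>0$.

\subsection{Step 2: Designs that spend the budget}

Under $R_y$, the reading of a probe $(J,z,e)$ has mean $\beta\cdot y$ plus a known constant, where $\beta=\alpha\int_J\eta_s\Ac\Sigma_s(z)e\,ds$. Let $\mathsf M=\sum\beta\beta^\top/|J|$, summed over the design. When $\mathsf M$ is invertible, weighted least squares gives a statistic $\xi\sim\Nc(y,\mathsf M^{-1})$.

Let $\mathcal V_s=\{\alpha\eta_s\Ac\Sigma_s(z)e:z\in\R^d,\ \|e\|=1\}$ and
\[
I_S(v)=\int_{1/S}^S\sup_{b\in\mathcal V_s}(b\cdot v)^2\,ds .
\]
Then $I_S(v)\uparrow I(v)$ as $S\to\infty$. Partition $[1/S,S]$ into short intervals, with the jumps of $\eta$ among the endpoints. Inside each interval, $\eta_s\Sigma_s(z)$ is nearly constant in $s$, uniformly in $z$.

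If $L=1$, place one probe on each interval, nearly maximizing $|b|$ over $\mathcal V_s$ at its midpoint. Refining the partition and letting $S\to\infty$ gives designs with $\mathsf M\to I$.

For general $L$, choose at each midpoint a basis $b_1,\dots,b_l\in\mathcal V_s$ of the span of $\mathcal V_s$, with at least half the largest possible volume. By Cramer's rule, every $b\in\mathcal V_s$ has coordinates of modulus at most $2$ in this basis. Hence $(b\cdot v)^2\le4L\sum_j(b_j\cdot v)^2$. Give each of the corresponding probes a fraction $1/L$ of the interval. As the mesh tends to zero,
\[
v^\top\mathsf Mv\ge \frac{I_S(v)}{4L^2}-o(1)\qquad\text{uniformly in }\|v\|=1 .
\]
Each $I_S$ is continuous in $v$. If $I(v)=\infty$ for all $v\neq0$, then $\min_{\|v\|=1}I_S(v)\to\infty$ by Dini's theorem. So the least eigenvalue of $\mathsf M$ can be made arbitrarily large.

\subsection{Step 3: Decoders}

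Fix a compact set $\mathcal Y$ of measurements with probability at least $1-\varepsilon$. We apply Proposition~\ref{prop:probe} to the compact class $\{R_y:y\in\mathcal Y\}$.

For (i), decode $\xi$ to the nearest point $y_i$ of a fine net of $\mathcal Y$, and set $\lambda_i=\mu_{y_i}$. The map $y\mapsto\mu_y$ is continuous in total variation, and $\mathsf M^{-1}$ is as small as we wish. Thus $\Bias_*=0$.

For (ii), fix a kernel $K$. Partition $\R$ into finitely many intervals $E_i$ so that, for all $y\in\mathcal Y$, the density $dG_I^y/dG_I^0$ is within $\varepsilon$ in $L^1(G_I^0)$ of its conditional expectation on the partition. Let $\lambda_i$ be the $G_I^0$-average of $K(\xi,\cdot)$ over $E_i$. Then $\sum_iG_I^y(E_i)\lambda_i$ is within $\varepsilon$ of $G_I^yK$.

Replace the part of $\lambda_i$ singular to $\rho_*$ by the multiple of $\rho_*$ with the same mass. Since $\mu_y\ll\rho_*$, this does not increase the distance of the mixture to $\mu_y$. At a further cost $\varepsilon$, make the densities bounded. Apply this decoder to $\xi$, for a design with $\TV(G_{\mathsf M}^y,G_I^y)\le\varepsilon$. Proposition~\ref{prop:probe} yields a potential with
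\[
\Bias(U)\le\int\TV(G_I^yK,\mu_y)\,p(y)\,dy+5\varepsilon .
\]
Hence $\Bias_*\le D(I)$. \qed

\section{Proofs of Theorems~\ref{thm:rate} and~\ref{thm:cube}}\label{app:rate}

Let $L=1$ and write $z=\Ac x$, with $|z|\le z_*$ on $\Cc$. Let $\phi$ be the density of $\Nc(0,1/\alpha)$. Then
\[
p(\zeta)=\int\phi(\zeta-z)\,d\rho_*=\phi(\zeta)Z(\zeta),\qquad Z(\zeta)=\int e^{\alpha\zeta z-\alpha z^2/2}\,d\rho_* .
\]
By (F4), $Z$ has a zero. Also $\re Z>0$ when $\alpha z_*|\im\zeta|<\pi/2$. So $0<\delta_*<\infty$. The zeros come in conjugate pairs.

\subsection{Step 1: A test function from a zero}

\begin{lemma}\label{lem:test}
Let $\zeta_0=y_0+ib$ be a zero of $p$ with $b>0$, and let $\varepsilon_0$ be the right side of \eqref{eq:lower}. There is a continuous function $h(y,x)$ with values in $[-1,1]$ such that, for every kernel $K$,
\[
\int(\mu_y-G_I^yK)\big(h(y,\cdot)\big)\,p(y)\,dy\ \ge\ 2\varepsilon_0 .
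\]
This holds for $d=1$ as well.
\end{lemma}

\begin{proof}
Let $g(x)=\overline{\phi(\zeta_0-z)}/|\phi(\zeta_0-z)|$, and define the entire function
\[
F(\zeta)=\int g(x)\,\phi(\zeta-z)\,\rho_*(dx)-p(\zeta)\,(G_I^\zeta K)(g).
\]
For real $y$, $F(y)=p(y)(\mu_y-G_I^yK)(g)$. Since $|\phi(u+ic)|=e^{\alpha c^2/2}\phi(u)$ and $p(\zeta_0)=0$, we have $F(\zeta_0)=q\coloneqq e^{\alpha b^2/2}p(y_0)$. By (F3),
\[
|F(y+ic)|\le2p(y)\,e^{(I+\alpha)c^2/2}.
\]
For any real $\omega$, Cauchy's formula on the strip $0\le\im\zeta\le2b$ gives
\[
q=\frac1{2\pi i}\Big(\int_\R-\int_{\R+2ib}\Big)\frac{F(\zeta)\,e^{i\omega(\zeta-\zeta_0)}}{\zeta-\zeta_0}\,d\zeta .
\]
With $M=e^{2(I+\alpha)b^2}$, the upper line contributes at most $Me^{-\omega b}/(\pi b)$ in modulus. Choose $\omega$ so that $e^{-\omega b}=\pi bq/(2M)$; this does not depend on $K$. The contribution of the real line then has real part at least $q/2$. Multiply it by $2\pi be^{-\omega b}$. This gives the claim, with
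\[
h(y,x)=\re\frac{b\,g(x)\,e^{i\omega(y-y_0)}}{i(y-\zeta_0)}\qquad\text{and}\qquad\frac{(\pi bq)^2}{2M}=2\varepsilon_0.\qedhere
\]
\end{proof}

Since $|h|\le1$, the lemma proves \eqref{eq:lower}. Taking zeros with $b\to\delta_*$ gives $\liminf_{I\to\infty}I^{-1}\log D(I)\ge-2\delta_*^2$.

\subsection{Step 2: A matching kernel}

Fix $0<b_1<b_2<b<\delta_*$. Constants in this step do not depend on $x\in\Cc$, $y\in\R$ or $I$. Let $\ell_x(y)=e^{\alpha yz-\alpha z^2/2}/Z(y)$ be the density of $\mu_y$ with respect to $\rho_*$.

\emph{Growth in a strip.} For real $y$, the function $H(u)=Z(y+u)/Z(y)=\int e^{\alpha uz}d\mu_y$ has no zero in the disc $|u|<\delta_*$. There $\alpha z_*\delta_*-\log|H|$ is nonnegative and harmonic, and $H(0)=1$. Harnack's inequality gives $|Z(y+ic)|\ge Z(y)/C$ for $|c|\le b$. Also $H(u)\ge e^{-\alpha z_*|u|}$ for real $u$. Hence $F(u)=\ell_x(y+u)/\ell_x(y)$ satisfies
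\[
|F(u)|\le Ce^{2\alpha z_*|\re u|}\qquad\text{for }|\im u|\le b .
\]

\emph{A Fourier representation.} Let $\mathsf n$ and $\Phi$ be the standard normal density and distribution function, extended to $\mathbb C$. For real $u,c$ we have $|\mathsf n(u+ic)|=e^{c^2/2}\mathsf n(u)$ and $|\Phi(u+ic)|\le e^{c^2/2}\Phi(u)$. Set $\sigma=2\alpha z_*+1$. The functions $F(u)\Phi(\pm u)e^{\mp\sigma u}$ are $O(e^{-|\re u|})$ on the strip. Shifting contours shows that their Fourier transforms are $O(e^{-b|\omega|})$. As $\Phi(u)+\Phi(-u)=1$, for real $u$ we get
\[
F(u)=\sum_\pm\int a_\pm(\omega)\,e^{i(\omega\mp i\sigma)u}\,d\omega,\qquad|a_\pm(\omega)|\le Ce^{-b|\omega|}.
\]
Let $k$ satisfy $\int|k(u)|e^{\sigma|u|}du<\infty$, and write $\hat k(w)=\int k(u)e^{iwu}du$. Using $F(0)=1$,
\begin{equation}\label{eq:mult}
\Big|\frac{\int k(u)\,\ell_x(y+u)\,du}{\ell_x(y)}-1\Big|\le C\sum_\pm\int e^{-b|\omega|}\,\big|\hat k(\omega\pm i\sigma)-1\big|\,d\omega .
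\end{equation}

\emph{The kernel.} For $I>1$, set $\Omega=2b_1I$ and
\[
\chi(w)=\frac{\int_{-\Omega}^\Omega\mathsf n(w-v)\,dv}{\int_{-\Omega}^\Omega\mathsf n(v)\,dv},\qquad\hat k(w)=e^{w^2/(2I)}\chi(w).
\]
The function $\hat k$ is entire, even, real on $\R$, and has Gaussian decay in every horizontal strip. So $k$ is real, decays faster than any exponential, and has integral one. Gaussian tail bounds give
\begin{equation}\label{eq:chi}
|\chi(\omega\pm i\sigma)|\le Ce^{-(|\omega|-\Omega)_+^2/2},\qquad|1-\chi(\omega\pm i\sigma)|\le Ce^{-(\Omega-|\omega|)_+^2/2}.
\end{equation}
Define $K(\xi,dx)=\big(\int k(u)\ell_x(\xi+u)\,du\big)\rho_*(dx)$. It has total mass one.

\emph{Positivity.} We claim that $|\hat k(\omega\pm i\sigma)|\le Ce^{b_2|\omega|}$ for large $I$. If $|\omega|\le2b_2I$, then $\omega^2/(2I)\le b_2|\omega|$. Otherwise $|\omega|-\Omega\ge(1-b_1/b_2)|\omega|$, and the first bound in \eqref{eq:chi} absorbs $e^{\omega^2/(2I)}$ once $I\ge(1-b_1/b_2)^{-2}$. This proves the claim. Since $\hat k\to1$ pointwise as $I\to\infty$, the right side of \eqref{eq:mult} tends to zero by dominated convergence. Hence $K$ is a Markov kernel for large $I$.

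\emph{Accuracy.} The density of $G_I^yK$ is $\int k'(u)\ell_x(y+u)\,du$, where $k'=k*G_I^0$ has transform $\chi$. By \eqref{eq:mult} and \eqref{eq:chi},
\[
\sup_y\TV(G_I^yK,\mu_y)\le C\int e^{-b|\omega|-(\Omega-|\omega|)_+^2/2}\,d\omega\le C'e^{-b\Omega}=C'e^{-2bb_1I}.
\]
Letting $b_1\uparrow\delta_*$ completes the proof of Theorem~\ref{thm:rate}. \qed

\subsection{Step 3: The solid cube}

For the uniform prior on the cube, $\Sigma_s$ is diagonal with entries at most one. For any log-concave prior, the Brascamp--Lieb inequality gives $\Sigma_s\preceq s^{-1}\Id$. Thus
\begin{equation}\label{eq:cube}
\int_0^\infty\sup_\theta\|\Sigma_s(\theta)\|_{\mathrm{op}}^2\,ds\le2 .
\end{equation}
By Lemma~\ref{lem:gauss} with $I=2\alpha^2$, the output under any shared $U$ can be realized by a Markov chain $y\to\xi\to\widehat X$ in which the pairs $(y_j,\xi_j)$ are i.i.d. Given $(\xi,\widehat X)$, the $y_j$ are independent, each with its conditional law given $\xi_j$.

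Take $h$ and $\varepsilon_0$ from Lemma~\ref{lem:test} for the uniform prior on $[-1,1]$. Let $\bar h=\E h(y_1,X_{0,1})$ and $\psi(\xi_1)=\sup_{x\in\R}\E[h(y_1,x)\mid\xi_1]$. By continuity the supremum can be taken over rational $x$, so nearly optimal $x$ can be chosen measurably in $\xi_1$. Applying the lemma to these choices gives $\E\psi\le\bar h-2\varepsilon_0$.

Set $\epsilon=2\varepsilon_0/3$. By Hoeffding's inequality, each of the following fails with probability at most $e^{-d\epsilon^2/2}$:
\[
\frac1d\sum_jh(y_j,X_{0,j})>\bar h-\epsilon,\qquad
\frac1d\sum_jh(y_j,\widehat X_j)\le\frac1d\sum_j\psi(\xi_j)+\epsilon,\qquad
\frac1d\sum_j\psi(\xi_j)\le\bar h-2\epsilon .
\]
Now $\Bias(U)$ is the total variation distance between the laws of $(y,X_0)$ and $(y,\widehat X)$. Testing on the event $\{\frac1d\sum_jh(y_j,x_j)>\bar h-\epsilon\}$ proves Theorem~\ref{thm:cube}, with $c=2\varepsilon_0^2/9$. \qed

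\section{Proofs of Corollary~\ref{cor} and Theorem~\ref{thm:all}}\label{app:all}

For $f\in C^1$, let
\[
\Lambda(f)=\liminf_{s\to\infty}\ \sup_\theta\|\Sigma_s(\theta)\nabla f(m_s(\theta))\|.
\]
With $C_0=\sup_{s,\theta}\|\Sigma_s(\theta)\|_{\mathrm{op}}$, we have $|\Lambda(f)-\Lambda(f')|\le C_0\|f-f'\|_*$.

\begin{lemma}\label{lem:steep}
If the support of $\rho_*$ is finite or lies in a sphere, and $f$ is not constant on it, then $\Lambda(f)>0$.
\end{lemma}

\begin{proof}
Suppose the support lies in a sphere with center $c$. Then $\pi_{s,\theta}=\pi_{0,\theta-sc}$, so $\Lambda(f)=\sup_\theta\|\nabla(f\circ m_0)(\theta)\|$. The mean map $m_0$ of this exponential family is onto the relative interior of $\Cc$ \cite[Chapter~3]{brown}. Hence $f\circ m_0$ is not constant.

Suppose the support is finite. Among the pairs of atoms on which $f$ differs, let $x,x'$ be a closest one. The closed ball with diameter $[x,x']$ contains no other atom, since such an atom would be closer to both and $f$ would distinguish it from one of them.

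Take $\theta=s(x+x')/2+u(x'-x)$ with $u$ fixed. As $s\to\infty$, $\pi_{s,\theta}$ tends to $(1-w)\delta_x+w\delta_{x'}$, and any $w\in(0,1)$ arises from some $u$. Therefore
\[
\Lambda(f)\ge w(1-w)\,\|x'-x\|\,\big|(x'-x)\cdot\nabla f((1-w)x+wx')\big| .
\]
By the mean value theorem, this is positive for some $w$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
For a log-concave prior, $\|\Sigma_s\|_{\mathrm{op}}\le\min(C_0,1/s)$, so every $I(v)$ is finite. This gives (i). For the priors in (ii), apply Lemma~\ref{lem:steep} to $f(x)=v\cdot\Ac x$. The supremum in \eqref{eq:budget} then lies between two positive constants for large $s$. So $I(v)=\infty$ when $\eta\equiv1$, and $I=\Theta(1/t_*)$ under early stopping.

For one coordinate of $\{-1,1\}^d$ the supremum equals one, and $I=\alpha^2/(e^{2t_*}-1)$. Also $p(\zeta)\propto e^{-\alpha\zeta^2/2}\cosh(\alpha\zeta)$, so $\delta_*=\pi/(2\alpha)$. Theorems~\ref{thm:main} and~\ref{thm:rate} give the claims.
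\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:all}(i)]
Call $R,R'\in\Rc$ \emph{far} if $\TV(\mu_R,\mu_{R'})\ge\varepsilon$. The map $R\mapsto\mu_R$ is continuous, so the far pairs form a compact set. By Lemma~\ref{lem:steep} there is $c>0$ with $\Lambda(R-R')\ge c$ on this set. Choose $R_1,\dots,R_n\in\Rc$ so that every $R\in\Rc$ has a neighbor $R_i$ with $C_0\|R-R_i\|_*\le c/16$ and $\TV(\mu_R,\mu_{R_i})\le\varepsilon$.

Give each far pair $(R_i,R_j)$ its own late time window, of length $T$. Tile the window with short probes whose $z$ and $e$ nearly maximize $e\cdot\Sigma_s(z)\nabla(R_i-R_j)(m_s(z))$. The sum of their readings divided by $T$ has law $\Nc(\ell_{ij}(R),1/T)$. Here $\ell_{ij}$ is linear, $|\ell_{ij}(f)|\le C_0\|f\|_*$, and $\ell_{ij}(R_i-R_j)\ge c/2$. For large $T$, all these statistics are within $c/16$ of their means with probability at least $1-\varepsilon$.

Decode to $\mu_{R_k}$, where $k$ is the first index such that every statistic is within $c/8$ of the corresponding $\ell_{ij}(R_k)$. If there is none, take $k=1$. On the event above, the neighbor $R_i$ of the true reward qualifies. Any qualifying $R_k$ is not far from $R_i$, since otherwise $c/2\le\ell_{ik}(R_i-R_k)\le c/4$. So the decoded mixture is within $3\varepsilon$ of $\mu_R$. Apply Proposition~\ref{prop:probe} and rescale $\varepsilon$.
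\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:all}(ii)]
Divide the cube into $N=n^d$ open subcubes $B_j$ of side $2/n$, with centers $c_j$. Fix $\chi\in C_c^\infty((-1,1)^d)$ with $\chi=1$ on $[-\frac12,\frac12]^d$, and let $R_j(x)=2\log N\cdot\chi(n(x-c_j))$. Then $\int e^{R_j}d\rho_*\ge2^{-d}N$, so $\mu_{R_j}(B_j)\ge1-2^d/N$.

Let $\nu^U$ be the output law for the zero reward. The gradients $\nabla R_j$ have disjoint supports and norm at most $C_d\,n\log n$. By (F2) and \eqref{eq:cube}, for every $U$,
\[
\sum_j2\,\TV(\nu^U,\nu^U_{R_j})^2\le(C_d\,n\log n)^2 .
\]
Test on the sets $B_j$, and use $\sum_j\nu^U(B_j)\le1$ and the Cauchy--Schwarz inequality. This gives
\[
\frac1N\sum_j\TV(\nu^U_{R_j},\mu_{R_j})\ \ge\ 1-\frac{2^d+1}N-C_d\,n^{1-d/2}\log n .
\]
For $d\ge3$ the right side tends to one as $n\to\infty$.
\end{proof}

\end{document}
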